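\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\av}{av}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}

\begin{document}
\title{The Exact Efficiency Bound for Gaussian Linear Models\\ with Many Proxy Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proxy control methods remove the bias due to unobserved confounders by combining two groups of noisy measurements. We determine how precisely a treatment effect can be estimated when both groups grow in proportion to the sample size. The model is linear, with a scalar treatment, Gaussian homoskedastic errors, and unrestricted loadings and error covariances. Each group of proxies is smaller than the residual degrees of freedom, and a fixed number of confounders have generic, non-vanishing strengths. We find the exact local asymptotic minimax variance over all estimators. It is given by an explicit Kolmogorov--Szeg\H{o} formula. The formula contains a factor $(\tau/\lambda)^2$ for every confounder whose squared canonical correlation $\lambda$ is below the detection threshold $\tau$ of canonical correlation analysis. In particular, the bound is finite on both sides of the threshold. We give a closed-form moment estimator that recovers the number of confounders, is root-$n$ asymptotically normal, and attains the bound when the number of moments grows slowly.
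\end{abstract}

\section{Introduction and Related Literature}

Suppose that a treatment and an outcome share unobserved causes, and that we have two groups of noisy measurements of those causes. One group, $Z_i$, has no direct link to the outcome. The other, $V_i$, has no direct link to the treatment or to $Z_i$. If both are sufficiently informative, the treatment effect is identified. The idea goes back to Griliches (1977) and was developed by Kuroki and Pearl (2014) and Miao, Geng and Tchetgen Tchetgen (2018).

Deaner (2021) studies the linear model with many proxies. He observes that a surplus of proxies over confounders forces a matrix of regression coefficients to have low rank, and he uses this to estimate the number of confounders and to improve precision. His asymptotic theory assumes consistent estimates of the high-dimensional nuisance parameters, and it contains no lower bound. The question behind his paper therefore remains: how much precision is available with many proxies, and which estimator delivers it?

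We answer this question for Gaussian homoskedastic errors and a fixed number of generic confounders, when the sizes of the two groups are fractions $a,b\in(0,1)$ of the effective sample size. We impose no sparsity and no restriction on dependence within either group. The total number of proxies may exceed the number of observations.

Two things make this regime difficult. There are of order $n^2$ nuisance parameters. Moreover, the low-rank structure may be invisible in the sample spectrum. For jointly Gaussian data with $a+b<1$, a squared canonical correlation $\lambda_j$ between the two groups produces an outlying sample canonical correlation only if it exceeds
\begin{equation}\label{tau}
\tau=\sqrt{\frac{ab}{(1-a)(1-b)}}
\end{equation}
(Bao, Hu, Pan and Zhou, 2019; see also Johnstone and Onatski, 2020). A confounder below this threshold still biases least squares.

Our main result is the efficiency bound (\ref{bound}) in Section 4. It has the form
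\[
\frac{\sigma^2}{1-b}\ \times\prod_{j:\lambda_j<\tau}\Big(\frac{\tau}{\lambda_j}\Big)^2\ \times\ \exp\{\text{an explicit non-negative integral}\},
\]
where $\sigma^2$ is a residual variance. Thus the confounders that the spectrum misses do not slow the rate of convergence, but their costs multiply.

The estimator rests on a sequence of $2\times2$ statistics whose limits are sums of geometric sequences, one for each confounder. The low rank noted by Deaner reappears as the low rank of a small Hankel matrix, which can be estimated at the root-$n$ rate on either side of the threshold. The lower bound shows that these statistics exhaust the information about the treatment effect. To prove it we move the unknown direction of the confounders by a map that depends on the data. This leaves the distribution of the data unchanged and cancels the part of the score that the researcher cannot see.

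The closest optimality theory concerns many instruments and a fixed number of endogenous regressors. Bekker (1994) derives the many-instrument variance of limited information maximum likelihood (LIML). Chioda and Jansson (2009), Moreira (2009), Anderson, Kunitomo and Matsushita (2010) and Koles\'ar (2018) study efficiency within classes of invariant or minimum distance procedures. That setting corresponds to $b=0$, where there is no threshold, and our formula tends to Bekker's as $b\to0$. For proxy controls, Cui et al.\ (2024) develop semiparametric efficiency theory with a fixed set of proxies. Wang, Chan and Ye (2025) allow many weak proxies in $Z_i$ together with a scalar $V_i$. We know of no earlier efficiency bound in which both groups are large.

Some of our tools have precedents. Kong and Valiant (2018) use polynomial statistics to estimate a functional of a parameter that cannot itself be estimated. The prior that lets us cover all estimators, rather than only invariant ones, adapts a device of Kiefer and Schwartz (1965). Le Cam and Yang (1988) study local asymptotic normality when part of the data is lost.

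In sum, under the assumptions above we provide the exact bound, an estimator that attains it, a consistent estimator of the number of confounders, and asymptotically valid confidence intervals. Proofs are in the appendix.

\section{Model and Identification}

We observe an outcome $Y_i$, a scalar treatment $X_i$, controls $D_i\in\mathbb R^{d_D}$, and proxies $Z_i\in\mathbb R^{d_Z}$ and $V_i\in\mathbb R^{d_V}$, for $i=1,\dots,n$. There are $r\ge1$ unobserved confounders. Put $O_i=(V_i',Y_i)'$ and $m=d_V+1$, and let $e$ be the last coordinate vector of $\mathbb R^m$. Symbols without the index $i$ denote data matrices. A prime denotes transposition, without complex conjugation.

\begin{assumption}[Gaussian reduced form]
The matrix $(X,Z,D)$ is non-random and has full column rank, and
\begin{equation}\label{model}
O_i=\beta eX_i+\Lambda W_i^*+\Gamma D_i+\varepsilon_i,\qquad W_i^*=\Pi_ZZ_i+\Pi_XX_i\in\mathbb R^r .
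\end{equation}
The errors $\varepsilon_i$ are independent $N(0,\Omega)$ with $\Omega$ non-singular. Both $\Pi_Z$ and the first $d_V$ rows $\Lambda_V$ of $\Lambda$ have rank $r$.
\end{assumption}

Under Assumptions 1.1--1.4 of Deaner (2021), the regression of $O_i$ on $(X_i,Z_i,D_i)$ has the form (\ref{model}). Here $\beta$ is the treatment effect, and $W_i^*$ comes from the linear projection of the confounders on the regressors. We add normality and homoskedasticity, and we condition on the regressors. All coefficients and $\Omega$ are unknown, and all may change with $n$.

Let $N=n-d_D-1$, $a_n=d_Z/N$ and $b_n=m/N$.

\begin{assumption}[Many proxies]
$N\to\infty$, $a_n\to a\in(0,1)$ and $b_n\to b\in(0,1)$.
\end{assumption}

Let $\hat X$ be the residual from regressing $X$ on $D$. We choose the units of $X$ so that $\hat X'\hat X=N$. A check, as in $\check Z$, denotes the residual from regressing on $(X,D)$. After a linear change of the confounders we may assume that
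\[
\check W^{*\prime}\check W^*/N=I_r,\qquad \Theta:=\Lambda'\Omega^{-1}\Lambda=\diag\Big(\frac{\lambda_j}{1-\lambda_j}\Big),\qquad \lambda_1\ge\dots\ge\lambda_r .
\]
The $\lambda_j$ are the squared partial canonical correlations between $Z_i$ and $O_i$. Define
\[
c=W^{*\prime}\hat X/N,\qquad h=\Theta^{-1}\Lambda'\Omega^{-1}e,\qquad \sigma^{-2}=e'\Omega^{-1}e-h'\Theta h .
\]
The number $c_j$ measures the association of confounder $j$ with the treatment, and $h_j$ measures its effect on the outcome holding $V_i$ fixed. The number $\sigma^2$ is the smallest error variance of $Y_i-\xi'V_i$ over all $\xi$ that eliminate the confounders. Write $\theta_n=(\beta,\sigma^2,\lambda,h,c)$. Each pair $(h_j,c_j)$ is defined up to sign, and statements about $\theta_n$ refer to a suitable choice of signs.

\begin{assumption}[Generic confounders]
$r$ is fixed and $\theta_n\to\theta$. At the limit, $\sigma^2>0$, $1>\lambda_1>\dots>\lambda_r>0$, and $(h_j,c_j)\ne(0,0)$ for every $j$. We call such a $\theta$ \emph{regular}.
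\end{assumption}

Statistics and centering constants are always computed with $(a_n,b_n)$, and limits with $(a,b)$. We usually omit the subscript. Define
\[
\hat\pi=O'\hat X/N,\qquad T=\check O'\check O/N,\qquad S=\check O'(I-P_{\check Z})\check O/N,
\]
where $P_A$ is the projection on the columns of $A$. With $\tau$ as in (\ref{tau}), let
\[
z(s)=\frac{-s}{(1-a)(1-b)(1-s)(1-\tau^2s)},\qquad g(s)=\frac{(1-b)(1-s)}{1-b+bs}.
\]
Define polynomials $p_k$ and symmetric $2\times2$ statistics $\hat F_k$ by
\begin{equation}\label{Fhat}
\sum_{k\ge0}p_k(x)s^k=\frac{1}{g(s)\{1-z(s)x\}},\qquad
\hat F_k=(1-b)\,(e,\hat\pi)'\,p_k(T^{-1}S)\,T^{-1}(e,\hat\pi).
\end{equation}
With $w_j=(h_j,\ c_j+\beta h_j)'$, their population counterparts are
\begin{equation}\label{F}
F_k(\theta)=1\{k=0\}F_\infty+\sum_{j=1}^r\lambda_j^{k+1}w_jw_j',\qquad
F_\infty=\frac1{\sigma^2}\begin{pmatrix}1&\beta\\ \beta&\beta^2\end{pmatrix}+\begin{pmatrix}0&0\\0&b\end{pmatrix}.
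\end{equation}

To describe the sampling error, put
\[
\Phi_0=(e,\ \beta e+\Lambda c,\ \Lambda),\qquad \cG_0=\Phi_0'\Omega^{-1}\Phi_0,\qquad \cG=\cG_0+b\diag(0,I_{r+1}).
\]
The matrix $\cG_0$ is a function of $\theta$, because in the inner product $\Omega^{-1}$ the vector $e-\Lambda h$ is orthogonal to $\Lambda$ and has squared length $\sigma^{-2}$. The matrix $\cG$ is positive definite. Let $\cN_0,\cN_1,\dots$ be independent centered Gaussian symmetric matrices of order $r+2$ such that, for symmetric $B$,
\begin{equation}\label{noise}
\Var\tr(B\cN_k)=\frac{2\tau^{2k}}{b(1-b)}\tr(B\cG B\cG)-1\{k=0\}\frac2b\tr(B\cG_0B\cG_0).
\end{equation}
Finally, let $\psi(s)$ be the $(r+2)\times2$ matrix with top block $I_2$ and with row $j+2$ equal to
\[
-\frac{(1-s)\lambda_j}{1-\lambda_js}\,w_j' .
\]

\begin{theorem}\label{moments}
Under Assumptions 1--3, for each fixed $K$ the matrices $\sqrt N\{\hat F_k-F_k(\theta_n)\}$, $0\le k\le K$, converge jointly in distribution to the first $K+1$ coefficients of the power series
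\[
\psi(s)'\Big(\sum_{k\ge0}\cN_ks^k\Big)\psi(s).
\]
The covariance matrix $\Sigma_K(\theta)$ of their distinct entries is non-singular.
\end{theorem}

For $k\ge1$ let $f_k=\tr F_k$, and define the Hankel matrices $\mathsf H_k=(f_{i+j-1})_{i,j\le k}$ and $\mathsf H_k^{\uparrow}=(f_{i+j})_{i,j\le k}$.

\begin{corollary}\label{ident}
If $\theta$ is regular, then $\det\mathsf H_k>0$ for $k\le r$ and $\det\mathsf H_{r+1}=0$. The $\lambda_j$ are the eigenvalues of $\mathsf H_r^{-1}\mathsf H_r^{\uparrow}$, and $F_0,\dots,F_{2r}$ determine $\theta$.
\end{corollary}

\subsection{Discussion}

The least squares estimator that treats $V_i$ as ordinary controls equals $\hat F_{0,12}/\hat F_{0,11}$. The treatment effect equals $F_{\infty,12}/F_{\infty,11}$. The confounding is therefore the difference $F_0-F_\infty$, and the higher moments reveal it by extrapolation to $k=0$. The signal from confounder $j$ in moment $k$ is proportional to $\lambda_j^k$, while the new noise $\cN_k$ is proportional to $\tau^k$. This is why the threshold affects the variance although it plays no part in identification.

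\section{Estimation}

Write $\hat F$ and $F(\theta)$ for the vectors of distinct entries of the moments of orders $0,\dots,K$. Let $J_K(\theta)$ be the Jacobian of $F(\theta)$.

\begin{algorithm}[Moment estimator with an unknown number of confounders]\leavevmode
\begin{enumerate}
\item Compute the $\hat F_k$ from (\ref{Fhat}) and form the sample Hankel matrices. Let $\hat r$ be the smallest $k\ge0$ with $\det\hat{\mathsf H}_{k+1}\le N^{-1/4}$. Replace $K$ by $\max\{K,2\hat r\}$.
\item Let $\tilde\lambda_j$ be the eigenvalues of $\hat{\mathsf H}_{\hat r}^{-1}\hat{\mathsf H}_{\hat r}^{\uparrow}$. Solve the linear equations $\hat F_k=\sum_j\tilde\lambda_j^{k+1}E_j$, $1\le k\le\hat r$. Let $\tilde w_j\tilde w_j'$ be the leading term in the spectral decomposition of $E_j$.
\item Put $\tilde F_\infty=\hat F_0-\sum_j\tilde\lambda_j\tilde w_j\tilde w_j'$, $\tilde\sigma^2=1/\tilde F_{\infty,11}$ and $\tilde\beta=\tilde\sigma^2\tilde F_{\infty,12}$. Recover $(\tilde h_j,\tilde c_j)$ from $\tilde w_j$. This gives $\tilde\theta$.
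\item With $J_K$ and $\Sigma_K$ evaluated at $\tilde\theta$, let $\hat\beta_K$ be the first entry of
\[
\tilde\theta+(J_K'\Sigma_K^{-1}J_K)^{-1}J_K'\Sigma_K^{-1}\{\hat F-F(\tilde\theta)\}.
\]
\end{enumerate}
If a step is undefined, set $\hat\beta_K=0$.
\end{algorithm}

Steps 1--3 are Prony's method, and Step 4 is one step of optimally weighted minimum distance. Only linear algebra is required, and the loadings are never estimated. For $K\ge2r$, let $\cV_K(\theta)$ be the first diagonal entry of $(J_K'\Sigma_K^{-1}J_K)^{-1}$.

\section{Inference and Efficiency}

Define
\[
v_j=\begin{pmatrix}\sqrt b\,\sigma h_j\\ c_j\end{pmatrix},\qquad
\omega_j(\varphi)=\frac{\lambda_j^2|\mathrm e^{i\varphi}-\tau|^2+\lambda_j(1-\lambda_j)\tau^2/b}{|\lambda_j\mathrm e^{i\varphi}-\tau|^2},
\]
and
\begin{equation}\label{bound}
\cV(\theta)=\frac{\sigma^2}{1-b}\ \prod_{j=1}^r\max\Big\{1,\frac{\tau}{\lambda_j}\Big\}^2\
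\exp\bigg\{\frac1{2\pi}\int_0^{2\pi}\log\det\Big(I_2+\sum_{j=1}^r\omega_j(\varphi)v_jv_j'\Big)d\varphi\bigg\}.
\end{equation}

\begin{theorem}\label{upper}
Suppose Assumptions 1--3 hold, and write $\beta_n$ for the true effect.
\begin{enumerate}
\item[i.] $P(\hat r=r)\to1$. For fixed $K\ge2r$ we have $\sqrt N(\hat\beta_K-\beta_n)\rightsquigarrow N(0,\cV_K(\theta))$, and $\cV_K(\tilde\theta)$ is consistent for $\cV_K(\theta)$.
\item[ii.] $\cV_K(\theta)$ decreases to $\cV(\theta)$ as $K\to\infty$.
\item[iii.] There is a sequence $K_n\to\infty$, depending only on the sequence of dimensions, such that $\sqrt N(\hat\beta_{K_n}-\beta_n)\rightsquigarrow N(0,\cV(\theta))$.
\end{enumerate}
\end{theorem}

By part i, the Wald interval with standard error $\{\cV_K(\tilde\theta)/N\}^{1/2}$ has asymptotically correct coverage.

The next theorem shows that no estimator does better. Let $\mathcal P_n(R)$ contain all distributions satisfying Assumption 1, for the given regressors and $r$, with $\|\theta_n-\theta\|\le R/\sqrt N$.

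\begin{theorem}\label{lower}
Suppose Assumption 2 holds and $\theta$ is regular. Let $\ell\ge0$ be bounded, continuous, even, and non-decreasing on $[0,\infty)$. Then
\[
\lim_{R\to\infty}\liminf_{n\to\infty}\ \inf_{\bar\beta}\sup_{P\in\mathcal P_n(R)}E_P\,\ell\big(\sqrt N\{\bar\beta-\beta(P)\}\big)=\int\ell\,dN(0,\cV(\theta)),
\]
where the infimum is over all estimators. The same holds with $\limsup$ in place of $\liminf$.
\end{theorem}

The estimators in Theorem \ref{lower} may use knowledge of $r$. Hence, at a regular $\theta$, estimating the number of confounders has no first-order cost. The supremum is over all loadings and covariance matrices compatible with $\theta_n$, so a researcher with further restrictions, such as sparsity, may do better.

\section{Interpreting the Bound}

\paragraph{Confounders below the threshold.} The determinant in (\ref{bound}) is at least one. So if $k$ confounders have $\lambda_j\le\tau/2$, then $\cV\ge4^k\sigma^2/(1-b)$.

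\paragraph{The bound is smooth at the threshold.} By Jensen's formula, $\cV$ is $\sigma^2/(1-b)$ times the geometric mean over $\varphi$ of
\begin{equation}\label{trig}
\prod_j\Big|\mathrm e^{i\varphi}-\frac{\tau}{\lambda_j}\Big|^2\ \Big\{1+\sum_j\omega_j\|v_j\|^2+\sum_{j<k}\omega_j\omega_k\det(v_j,v_k)^2\Big\}.
\end{equation}
The product clears the denominators of the $\omega_j$, so this is a trigonometric polynomial. It is strictly positive at regular $\theta$: at most one factor of the product vanishes, and then the corresponding term in the first sum survives. Hence $\cV$ is real-analytic in $(\theta,a,b)$ on the regular set, including where $\lambda_j=\tau$.

\paragraph{Classical limits.} As $b\to0$,
\[
\cV\to\sigma^2\Big\{1+\|c\|^2+\frac a{1-a}\sum_jc_j^2\,\frac{1-\lambda_j}{\lambda_j}\Big\}.
\]
This is Bekker's variance for LIML in the model with $d_V=r$. Letting $a\to0$ as well gives the fixed-dimension variance $\sigma^2(1+\|c\|^2)$.

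\paragraph{One confounder.} If $r=1$, then (\ref{trig}) equals $\gamma_0-2\gamma_1\cos\varphi$, where
\[
\gamma_0=1+\frac{\tau^2}{\lambda^2}+\|v_1\|^2\Big\{1+\tau^2+\frac{(1-\lambda)\tau^2}{b\lambda}\Big\},\qquad \gamma_1=\tau\Big(\frac1\lambda+\|v_1\|^2\Big).
\]
Therefore $\cV=\sigma^2\{\gamma_0+(\gamma_0^2-4\gamma_1^2)^{1/2}\}/\{2(1-b)\}$. For example, take $a=b=\lambda=1/4$ and $\sigma=h=c=1$. The confounder lies below the threshold $\tau=1/3$. The bound is $7$, against $2$ with few proxies.

\section{Conclusion}

In the Gaussian linear model with a fixed number of generic confounders, the price of many proxies is given exactly by (\ref{bound}). A closed-form estimator pays no more than this, even when the sample canonical correlations do not reveal the confounders. The lower bound carries over to any larger model. We have proved attainability only for Gaussian homoskedastic errors. The results do not cover a growing number of confounders, and they are not uniform as $\theta$ approaches the boundary of the regular set.

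\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, T. W., Kunitomo, N. and Matsushita, Y. (2010). On the asymptotic optimality of the LIML estimator with possibly many instruments. \emph{J. Econometrics} 157.

Bao, Z., Hu, J., Pan, G. and Zhou, W. (2019). Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case. \emph{Ann. Statist.} 47.

Bekker, P. A. (1994). Alternative approximations to the distributions of instrumental variable estimators. \emph{Econometrica} 62.

Chioda, L. and Jansson, M. (2009). Optimal invariant inference when the number of instruments is large. \emph{Econometric Theory} 25.

Collins, B. and \'Sniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.} 264.

Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. \emph{J. Amer. Statist. Assoc.} 119.

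Deaner, B. (2021). Many proxy controls. arXiv:2110.03973.

Griliches, Z. (1977). Estimating the returns to schooling: some econometric problems. \emph{Econometrica} 45.

Johnstone, I. M. and Onatski, A. (2020). Testing in high-dimensional spiked models. \emph{Ann. Statist.} 48.

Kiefer, J. and Schwartz, R. (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. \emph{Ann. Math. Statist.} 36.

Koles\'ar, M. (2018). Minimum distance approach to inference with many instruments. \emph{J. Econometrics} 204.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. \emph{NeurIPS} 31.

Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. \emph{Biometrika} 101.

Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.} 16.

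Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105.

Mingo, J. A. and Popa, M. (2013). Real second order freeness and Haar orthogonal matrices. \emph{J. Math. Phys.} 54.

Moreira, M. J. (2009). A maximum likelihood method for the incidental parameter problem. \emph{Ann. Statist.} 37.

Rosenblum, M. and Rovnyak, J. (1985). \emph{Hardy Classes and Operator Theory}. Oxford University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wachter, K. W. (1980). The limiting empirical measure of multiple discriminant ratios. \emph{Ann. Statist.} 8.

Wang, R., Chan, K. C. G. and Ye, T. (2025). GMM with many weak moment conditions and nuisance parameters: general theory and applications to causal inference. arXiv:2505.07295.
\par}

\appendix
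\section{Proofs}

Apart from elementary Wishart theory, we use three published results.

\begin{enumerate}
\item[(R1)] Let $\mathsf Q$ be uniform on the $(N-r)\times m$ matrices with orthonormal columns, and let $\mathsf P$ be a projection of rank $N-d_Z$. For fixed $k$,
\[
\tr\{(\mathsf Q'\mathsf P\mathsf Q)^k\}=m\int x^kd\mu+O_p(1).
\]
Here $\mu$ is the Wachter law with parameters $(a_n,b_n)$. Its transform $g=\int(1-zx)^{-1}d\mu(x)$ solves, near $z=0$,
\[
z=\frac{(g-1)(1-b+bg)}{g(1-a-b+bg)} .
\]
See Wachter (1980) for the law. The bias and variance of the trace are $O(1)$ by Collins and \'Sniady (2006) and Mingo and Popa (2013).
\item[(R2)] A matrix trigonometric polynomial of degree at most one, with real coefficients and positive definite on a circle centered at zero, equals $H(\bar s)'H(s)$ on that circle. Here $H$ is a real matrix polynomial of degree at most one that is invertible on the closed disk. This is the matrix Fej\'er--Riesz theorem (Rosenblum and Rovnyak, 1985, Chapter 6).
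\item[(R3)] Let $(P_{n,t})_{t\in\mathbb R}$ be locally asymptotically normal with information $\mathcal I>0$, and let $\ell$ be as in Theorem \ref{lower}. For any possibly randomized statistics $\delta_n$ and any constant $\kappa$,
\[
\sup_{\mathcal F\text{ finite}}\liminf_n\max_{t\in\mathcal F}E_{n,t}\,\ell(\delta_n-\kappa t)\ge\int\ell\,dN(0,\kappa^2/\mathcal I)
\]
(van der Vaart and Wellner, 1996, Theorem 3.11.5).
\end{enumerate}

Limits of power series are taken coefficient by coefficient.

\subsection{The moment statistics}

Define polynomials $\tilde p_k$ by $\sum_k\tilde p_k(x)s^k=[(1-s)\{1-z(s)x\}]^{-1}$.

\begin{lemma}\label{poly}
We have $p_0=1$. For $k,l\ge1$, $\int p_kd\mu=0$ and $\int p_kp_ld\mu=1\{k=l\}\tau^{2k}/(1-b)$. For $k\ge0$,
\begin{equation}\label{ptilde}
\int\frac{(1-x)\tilde p_k(x)}{1-z(s)x}\,d\mu(x)=a(1-s)\tau^{2k}s^k .
\end{equation}
\end{lemma}

\begin{proof}
The pair $(z(s),g(s))$ solves the equation in (R1). Hence
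\[
\int\frac{d\mu}{1-zx}=g,\qquad \int\frac{(1-x)d\mu}{1-zx}=g-\frac{g-1}{z}=a(1-s).
\]
If a measure $\nu$ has $\int\{1-z(s)x\}^{-1}d\nu=f(s)$, partial fractions give
\[
\int\frac{d\nu}{\{1-z(s)x\}\{1-z(t)x\}}=f(s)f(t)\,\frac{\{z(s)f(s)\}^{-1}-\{z(t)f(t)\}^{-1}}{z(s)^{-1}-z(t)^{-1}} .
\]
Up to additive constants, the functions $1/z$, $1/(zg)$ and $1/\{z(1-s)\}$ equal $-(1-a)(1-b)$ times
\[
s^{-1}+\tau^2s,\qquad s^{-1}-\frac{b\tau^2s}{1-b},\qquad s^{-1},
\]
respectively. For $\nu=\mu$ and $\nu=(1-x)\mu$ the integral therefore equals
\[
g(s)g(t)\Big\{1+\frac{\tau^2st}{(1-b)(1-\tau^2st)}\Big\}\qquad\text{and}\qquad\frac{a(1-s)(1-t)}{1-\tau^2st}.
\]
Compare coefficients.
\end{proof}

Let the columns of $\mathsf Q_Z$ be an orthonormal basis for those of $\check Z$. Put $G=\mathsf Q_Z'O/\sqrt N$ and $U=\mathsf Q_Z'W^*/\sqrt N$. Then $U'U=I_r$ and $T=G'G+S$. The statistics $\hat\pi$, $G$ and $S$ are independent. The vector $\hat\pi-\beta e-\Lambda c$ and the rows of $G-U\Lambda'$ are independent $N(0,\Omega/N)$, and $NS$ is Wishart with $N-d_Z$ degrees of freedom.

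An observer who knew $U$ could compute
\[
L=G'U,\qquad T_0=T-LL',\qquad \Phi=(e,\hat\pi,L),
\]
and
\[
M(s)=\sum_{k\ge0}M_ks^k=\frac{1-b}{g(s)}\,\Phi'\{T_0-z(s)S\}^{-1}\Phi .
\]

\begin{lemma}\label{clt}
Suppose Assumptions 1 and 2 hold, and the matrix $\cG_n$ at sample size $n$ converges to a positive definite $\cG$. The matrix $\Theta$ need not be diagonal. Then $\sqrt N\{M(s)-\cG_n\}\rightsquigarrow\sum_k\cN_ks^k$.
\end{lemma}

\begin{proof}
After replacing $e$ by $\Omega^{-1/2}e$ we may take $\Omega=I$. Then $\Phi-\Phi_0$ has a zero first column and independent $N(0,1/N)$ entries elsewhere. So $\Phi'\Phi$ has mean $\cG_n$ and is asymptotically normal. With $I_*=\diag(0,I_{r+1})$, the limiting variance of $\sqrt N\tr(B\Phi'\Phi)$ is
\[
4\tr(B\cG_0BI_*)+2b\tr(BI_*BI_*)=\tfrac2b\{\tr(B\cG B\cG)-\tr(B\cG_0B\cG_0)\}.
\]

Independently of $\Phi$, we have $T_0=E'E$ and $S=E'\mathsf PE$, where $E$ is $(N-r)\times m$ with independent $N(0,1/N)$ entries and $\mathsf P$ is as in (R1). Given $\Phi$, the matrix $N(\Phi'T_0^{-1}\Phi)^{-1}$ is Wishart with $N-m+2$ degrees of freedom and scale $(\Phi'\Phi)^{-1}$. Thus $\sqrt N(M_0-\Phi'\Phi)$ contributes an independent Gaussian limit with variance $2\tr(B\cG B\cG)/(1-b)$. Adding the two variances gives (\ref{noise}) for $k=0$, and shows that $\cN_0$ is non-degenerate.

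Write $E=\mathsf QT_0^{1/2}$. The matrix $\mathsf J=T_0^{-1/2}ST_0^{-1/2}=\mathsf Q'\mathsf P\mathsf Q$ is orthogonally invariant and independent of $(\Phi,T_0)$. Condition on $(\Phi,T_0)$ and on the eigenvalues $x_1,\dots,x_m\in[0,1]$ of $\mathsf J$. Then the matrices $M_0^{-1/2}M_kM_0^{-1/2}$ have the joint law of
\[
\Big(\sum_iu_iu_i'\Big)^{-1/2}\Big(\sum_ip_k(x_i)u_iu_i'\Big)\Big(\sum_iu_iu_i'\Big)^{-1/2},
\]
where the $u_i$ are independent $N(0,I_{r+2})$. By (R1) and Lemma \ref{poly}, $\sum_ip_k(x_i)=O_p(1)$ for $k\ge1$. The Lindeberg theorem and the orthogonality in Lemma \ref{poly} now give (\ref{noise}) for $k\ge1$, together with independence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{moments}]
Partition matrices into blocks of sizes $2$ and $r$. Since $(1-b)/g(s)=(1-s)^{-1}-b$, the Woodbury identity gives
\begin{equation}\label{schur}
\sum_k\hat F_ks^k=M_{11}-M_{12}\big[M_{22}+\{(1-s)^{-1}-b\}I\big]^{-1}M_{21}.
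\end{equation}
Each coefficient on the right is a smooth function of finitely many $M_k$. We have $\cG_{22}=\Theta+bI$, row $j$ of $\cG_{21}$ is $\Theta_{jj}w_j'$, and $\cG_{11}=F_\infty+\sum_j\Theta_{jj}w_jw_j'$. At $M=\cG$ the right side of (\ref{schur}) therefore equals
\[
F_\infty+\sum_j\frac{\lambda_jw_jw_j'}{1-\lambda_js}=\sum_kF_ks^k,
\]
and its derivative in the direction $A(s)$ is $\psi'A\psi$. Apply the delta method. The $\cN_k$ are non-degenerate and the top block of $\psi$ is $I_2$, so $\Sigma_K$ is non-singular.
\end{proof}

\begin{proof}[Proof of Corollary \ref{ident}]
Let $\mathsf V_k=(\lambda_j^{i-1})_{i\le k,j\le r}$. Then
\[
\mathsf H_k=\mathsf V_k\diag(\lambda_j^2\|w_j\|^2)\mathsf V_k',\qquad \mathsf H_k^{\uparrow}=\mathsf V_k\diag(\lambda_j^3\|w_j\|^2)\mathsf V_k' .
\]
The Vandermonde matrix $\mathsf V_k$ has rank $\min\{k,r\}$, which gives the first claims. Steps 2 and 3 of Algorithm 1, applied to the $F_k$, return $\theta$. All eigenvalues used there are simple, so these steps define a smooth local left inverse of $\theta\mapsto F(\theta)$. In particular $J_K$ has full column rank for $K\ge2r$.
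\end{proof}

\subsection{The least favorable direction}

Subtracting a fixed multiple of $X$ from $Y$ changes neither $\cV_K$, nor $\cV$, nor the minimax risk. From now on we take $\beta=0$ at the limit $\theta$. The columns of $\psi(\infty)$ are then $y_1=(1,0,-h')'$ and $y_2=(0,1,-c')'$.

Let $\mathbb T$ be the circle $|s|=1/\tau$, let $\mathbb D$ be the closed disk that it bounds, and let $\av$ denote the average over $\mathbb T$. Put $s^\#=1/(\tau^2s)$, so that $s^\#=\bar s$ on $\mathbb T$. With $\mathsf E=(0,I_r)'$ of size $(r+2)\times r$, define
\[
\Delta(s)=\{I+(1-s)\cG_0\}\mathsf E .
\]
Column $j$ of its top block is $(1-s)\Theta_{jj}w_j$, and its bottom block is $\diag\{(1-\lambda_js)/(1-\lambda_j)\}$. By regularity $\Delta(s)$ has rank $r$ for every $s$. Away from its poles, $\psi(s)$ spans the kernel of $\Delta(s)'$.

\begin{lemma}\label{factor}
There are a real $(r+2)\times2$ matrix $\alpha$ and a real rational $r\times2$ matrix $u(s)$, analytic on $\mathbb D$, with the following properties. Put $\phi=\alpha+\Delta u$ and $\tilde\psi(s)=\cG^{-1}\phi(s^\#)$. Then $\tilde\psi=\psi q$, where $q$ is a rational $2\times2$ matrix with $q(\infty)=I$. Moreover
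\[
\phi(s)'\tilde\psi(s)=\alpha'\tilde\psi(s)=P
\]
for a constant positive definite matrix $P$, and $\sigma^4\det P/\{b(1-b)\}=\cV(\theta)$.
\end{lemma}

\begin{proof}
By (R2), $\Delta(s^\#)'\cG^{-1}\Delta(s)=H(s^\#)'H(s)$. Consider the real vectors $(\alpha,\kappa)\in\mathbb R^{r+2}\times\mathbb R^r$ such that
\[
\Delta(s)'\cG^{-1}\alpha=H(s)'\kappa\quad\text{for all }s .
\]
These are $2r$ linear equations, so the solution space has dimension at least two. For a solution put $u=-H^{-1}\kappa$, and define the vectors $\phi$ and $\tilde\psi$ as in the statement. Then $\Delta'\tilde\psi=0$, so $\tilde\psi=\psi q$, where $q$ is the top block of $\tilde\psi$. Both $\tilde\psi$ and $q$ are analytic on $|s|\ge1/\tau$, including at infinity.

For two solutions, the relation $\Delta'\tilde\psi=0$ gives
\[
\alpha_1'\tilde\psi_2(s)=\phi_1(s)'\tilde\psi_2(s)=\tilde\psi_1(s^\#)'\cG\tilde\psi_2(s)=\tilde\psi_1(s^\#)'\alpha_2 .
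\]
The left side is analytic outside $\mathbb T$ and the right side is analytic on $\mathbb D$. By Liouville's theorem they equal the constant $\alpha_1'\tilde\psi_2(\infty)$.

If $q(\infty)=0$ for a solution, then $\tilde\psi(\bar s)'\cG\tilde\psi(s)=0$ on $\mathbb T$. Hence $\phi=0$ and $\alpha'\psi=0$. The last $r$ rows of $\psi$ have distinct poles, so $\alpha=0$, and then $\kappa=0$. Thus the map from solutions to $q(\infty)\in\mathbb R^2$ is a bijection. Take as columns the two solutions that give $q(\infty)=I$. The constant $P=\tilde\psi(\bar s)'\cG\tilde\psi(s)$ is then positive definite.

It remains to find $\det P$. We have $\det q=\det P/\det(\alpha'\psi)$. So in $|s|\ge1/\tau$ the function $\det q$ can vanish only at the poles $1/\lambda_j$ of $\psi$. It vanishes there to order at most one, because the residues have rank one. It does vanish at each pole in this region, since otherwise $\psi=\tilde\psi q^{-1}$ would be analytic there. Jensen's formula gives
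\[
\av\log|\det q|=\sum_j\log\max\{1,\tau/\lambda_j\}.
\]
On $\mathbb T$ we have $\det P=|\det q|^2\det\{\psi(\bar s)'\cG\psi(s)\}$. Also,
\[
\Phi_0\psi(s)=(e-\Lambda h,\,0)+\sum_j\frac{1-\lambda_j}{1-\lambda_js}\Lambda_jw_j',
\]
where $\Lambda_j$ is column $j$ of $\Lambda$. Therefore
\[
\psi(\bar s)'\cG\psi(s)=\diag(\sigma^{-2},b)+\sum_j\frac{\lambda_j(1-\lambda_j)+b\lambda_j^2|1-s|^2}{|1-\lambda_js|^2}\,w_jw_j' .
\]
At $s=\mathrm e^{i\varphi}/\tau$ the fraction is $b\omega_j(\varphi)$, so the determinant is $(b/\sigma^2)\det(I+\sum_j\omega_jv_jv_j')$. Taking logarithms and averaging proves the formula.
\end{proof}

If we do not require $\Theta$ to be diagonal, $\cG_0$ ranges over a neighborhood in the manifold of positive semi-definite matrices of rank $r+1$. Local coordinates are $(\beta,c)$ and the Gram matrix of $(e,\Lambda)$, and $\theta$ is locally a smooth function of them. Differentiating $\cG_0(-\beta,1,-c')'=0$ along a path shows that its velocity $\dot\cG$ satisfies
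\begin{equation}\label{tangent}
y_2'\dot\cG y_2=0,\qquad y_1'\dot\cG y_2=\dot\beta/\sigma^2 .
\end{equation}
The manifold is a hypersurface, so every symmetric matrix satisfying the first equation is such a velocity. We call it \emph{tangent}. By (\ref{schur}), the derivative of $\sum_kF_ks^k$ along the path is $\psi'\dot\cG\psi$.

Let $\mathcal H$ be the Hilbert space of series $A(s)=\sum_{k\ge0}A_ks^k$, with real symmetric coefficients, under the norm
\[
\|A\|^2=\frac{b(1-b)}2\sum_k\tau^{-2k}\tr(\cG^{-1}A_k\cG^{-1}A_k).
\]
This is a Hardy space on $\mathbb D$. Define
\[
B=\sigma^2\begin{pmatrix}0&1/2\\1/2&-P_{12}/P_{22}\end{pmatrix},\qquad
\tilde\psi B\tilde\psi'=\sum_{k\ge0}B_ks^{-k},\qquad A^*=\frac{2}{b(1-b)}\phi B\phi' .
\]

\begin{lemma}\label{direction}\leavevmode
\begin{enumerate}
\item[i.] For $A\in\mathcal H$ we have $\langle A^*,A\rangle=\sum_k\tr(B_kA_k)=\av\tr(B\tilde\psi'A\tilde\psi)$, and $\|A^*\|^2=\cV$.
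\item[ii.] $\langle A^*,\dot\cG\rangle=\dot\beta$ for every tangent $\dot\cG$.
\item[iii.] $A^*=\dot\cG^*+\rho\Delta'+\Delta\rho'$, where $\dot\cG^*$ is tangent with $\dot\beta=\cV$, and $\rho$ is a real rational matrix analytic on $\mathbb D$.
\item[iv.] $E\{\cN_k\tr(B_k\cN_k)\}=A_k^*$ for all $k$, and $\tr(B_0A)=0$ for every symmetric $A$ with $Ay_2=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\phi(s)=\cG\tilde\psi(s^\#)$, we have $A_k^*=2\tau^{2k}\cG B_k\cG/\{b(1-b)\}$. This and Parseval's identity give the formulas for $\langle A^*,A\rangle$. As $\tilde\psi'\phi=P$, it follows that $\|A^*\|^2=2\tr(BPBP)/\{b(1-b)\}$. Now $\tr(BP)=0$, so $\tr(BPBP)=-2\det(BP)=\sigma^4\det P/2$. This proves i.

We have $B_0=\psi(\infty)B\psi(\infty)'$. So ii follows from (\ref{tangent}). Because the first diagonal entry of $B$ is zero, $B_0=y_2d'+dy_2'$ for some vector $d$. With $\cG_0y_2=0$ and (\ref{noise}), this proves iv.

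For iii, take
\[
\dot\cG^*=\frac{2\alpha B\alpha'}{b(1-b)},\qquad \rho=\frac{(\phi+\alpha)Bu'}{b(1-b)} .
\]
The decomposition follows from $\phi-\alpha=\Delta u$. The matrix $\psi(\infty)'\dot\cG^*\psi(\infty)$ equals $2PBP/\{b(1-b)\}$, and its $(2,2)$ entry is zero. So $\dot\cG^*$ is tangent, and by ii it has $\dot\beta=2\tr(BPBP)/\{b(1-b)\}=\cV$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

\emph{Part i.} By Theorem \ref{moments}, each sample Hankel determinant is within $O_p(N^{-1/2})$ of its value at $\theta_n$. Corollary \ref{ident} then gives $P(\hat r=r)\to1$. The smooth left inverse gives $\tilde\theta-\theta_n=O_p(N^{-1/2})$, up to signs that do not affect $\hat\beta_K$. A Taylor expansion shows that the vector in Step 4 equals
\[
\theta_n+(J_K'\Sigma_K^{-1}J_K)^{-1}J_K'\Sigma_K^{-1}\{\hat F-F(\theta_n)\}+o_p(N^{-1/2}).
\]
The remaining claims follow.

\emph{Part ii.} Let $\mathcal L_K$ be the space of linear functionals of $A$ that depend only on the first $K+1$ coefficients of $\psi'A\psi$. These functionals are continuous on $\mathcal H$. Call $l\in\mathcal L_K$ \emph{unbiased} if $l(\dot\cG)=\dot\beta$ for all tangent $\dot\cG$. By the Gauss--Markov theorem, $\cV_K$ is the smallest variance of $l(\sum_k\cN_ks^k)$ over unbiased $l\in\mathcal L_K$. In particular $\cV_K$ is non-increasing in $K$.

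By Lemma \ref{direction}, the variable $\sum_k\tr(B_k\cN_k)$ has variance $\cV$. Its covariance with any unbiased $l$ is $l(A^*)=l(\dot\cG^*)=\cV$, because $\Delta'\psi=0$. The Cauchy--Schwarz inequality gives $\cV_K\ge\cV$.

Conversely, suppose $A\in\mathcal H$ is annihilated by every $\mathcal L_K$. Then $\psi'A\psi=0$ in the open disk, so $\tilde\psi'A\tilde\psi=0$ almost everywhere on $\mathbb T$, and $\langle A^*,A\rangle=0$. Hence $\langle A^*,\cdot\rangle$ is a norm limit of functionals in $\bigcup_K\mathcal L_K$. By Lemma \ref{direction}.ii their biases tend to zero. Since $J_{2r}$ has full column rank, we can remove these biases by adding elements of $\mathcal L_{2r}$ that tend to zero. By (\ref{noise}), the variance of a functional is at most its squared norm. Thus $\lim_K\cV_K\le\|A^*\|^2=\cV$.

\emph{Part iii.} Exhaust the regular parameters with $r\le K/2$ by increasing compact sets $\mathcal C_K$, so that every regular $\theta$ is eventually an interior point. Part i holds along all convergent sequences. So for each $K$, the Kolmogorov distance between the law of $\sqrt N(\hat\beta_K-\beta_n)$ and $N(0,\cV_K(\theta_n))$ tends to zero uniformly over $\theta_n\in\mathcal C_K$. Choose $K_n\to\infty$ slowly enough that the distance for $K=K_n$ tends to zero. For fixed $K$ and large $n$,
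\[
\cV(\theta_n)\le\cV_{K_n}(\theta_n)\le\cV_K(\theta_n).
\]
Both bounds are continuous in $\theta_n$, so part ii completes the proof. \qed

\subsection{Proof of Theorem \ref{lower}}

The upper bound follows from Theorem \ref{upper}. We prove the lower bound in four steps.

\paragraph{Step 1: A prior with a tractable marginal density.}
Rotate the rows of $O$ and keep the $N+1$ rows orthogonal to $D$. Order them as the direction of $\hat X$, the directions $\mathsf Q_Z$, and the rest. We continue to call the result $O=(V,Y)$. Let $\iota$ be the first coordinate vector and put $\mathsf W=\sqrt N(c,U',0)'$. The model becomes
\[
V=\mathsf W\Lambda_V'+\varepsilon_V,\qquad Y=V\chi+\beta\sqrt N\iota+\mathsf Wf+\varsigma\epsilon .
\]
The rows of $\varepsilon_V$ are independent $N(0,\Omega_V)$, and $\epsilon$ is an independent standard normal vector. The parameters $U,c,\Lambda_V,\Omega_V,\chi,f,\varsigma,\beta$ vary freely. With $Q=\Lambda_V'\Omega_V^{-1}\Lambda_V$, the Gram matrix of $(e,\Lambda)$ is $\varsigma^{-2}(1,f')'(1,f')+\diag(0,Q)$. So $\vartheta=(\beta,c,f,\varsigma,Q)$ is a smooth coordinate system for $\cG_0$.

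Given a value of $\vartheta$, we draw the parameters as follows. Put
\[
I_c=(I+cc')^{1/2},\quad \tilde Q=I_cQI_c,\quad \mathsf K=\tilde Q(I+\tilde Q)(b_nI+\tilde Q)^{-1},\quad C=\mathsf K^{1/2}I_c^{-1}.
\]
Draw a $d_V\times r$ matrix $\eta$ with density proportional to
\[
\det(I+\eta'\eta)^{-(N+1)/2}\exp\{\tfrac N2\tr(\mathsf K\Upsilon)\},\qquad \Upsilon=\eta'\eta(I+\eta'\eta)^{-1}.
\]
Set $\Omega_V=(I+\eta\eta')^{-1}$ and $\Lambda_V=\Omega_V\eta C$. Independently, draw a $d_Z\times r$ matrix $\Xi$ with independent $N(0,1/d_Z)$ entries, and set $U=\Xi(\Xi'\Xi)^{-1/2}$.

The realized value of $\Lambda_V'\Omega_V^{-1}\Lambda_V$ is $C'\Upsilon C$. On $0\prec\Upsilon\prec I$, the matrix $\Upsilon$ has density proportional to
\[
(\det\Upsilon)^{(d_V-r-1)/2}\det(I-\Upsilon)^{(N-d_V-r)/2}\exp\{\tfrac N2\tr(\mathsf K\Upsilon)\}.
\]
For large $N$ this is integrable and strictly log-concave. Its mode is within $O(1/N)$ of $\Upsilon_*=(b_nI+\tilde Q)(I+\tilde Q)^{-1}$, and $C'\Upsilon_*C=Q$. By Laplace's method, $\sqrt N(C'\Upsilon C-Q)$ has a centered Gaussian limit along any convergent sequence of values of $\vartheta$.

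Give $\chi$ and $\Gamma$ independent centered Gaussian priors with large variances. The full data are equivalent to the \emph{reduced data} $(V,(I-P_V)Y)$ together with the least squares estimates of $\chi$ and $\Gamma$. Each of these estimates is the parameter plus a term whose law does not involve that parameter. For fixed $n$, let the prior variance of $\Gamma$ tend to infinity, and then that of $\chi$. In total variation, the two estimates become independent of the reduced data, with laws that do not depend on $\vartheta$. We use only finitely many values of $\vartheta$ at a time, and $\ell$ is bounded. So it suffices to consider randomized estimators based on the reduced data.

In the joint density of $(\eta,V)$, the prior cancels the determinant and the term in $\Upsilon$ that come from the likelihood. Up to a constant, what remains is
\[
\exp\{-\tfrac12\|V\|_F^2-\tfrac12\|V\eta\|_F^2+\tr(V\eta C\mathsf W')\}.
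\]
We integrate over $\eta$. Relative to a measure that does not involve $\vartheta$, the joint density of $\Xi$ and the reduced data is then
\begin{equation}\label{density}
c_n(\vartheta)\exp\Big\{-\frac{d_Z}2\|\Xi\|_F^2+\frac12\|P_V\mathsf WC'\|_F^2-\frac{\|(I-P_V)(Y-\beta\sqrt N\iota-\mathsf Wf)\|^2}{2\varsigma^2}\Big\},
\end{equation}
where $c_n(\vartheta)$ is a constant.

Put $\Phi_\Xi=(e,\hat\pi,G'\Xi)$ and $\mathbf m(\Xi)=(\Xi'\Xi,\ \Phi_\Xi'T^{-1}\Phi_\Xi)$. The exponent in (\ref{density}) is $N$ times a smooth function of $(\vartheta,\mathbf m,a_n,b_n)$. To see this, use $O'O=N(T+\hat\pi\hat\pi')$, $O'\iota=\sqrt N\hat\pi$ and $O'\mathsf W=N(\hat\pi c'+L)$, together with
\[
(I-P_V)Y=\frac{O(O'O)^{-1}e}{e'(O'O)^{-1}e},\qquad P_V=P_O-P_{(I-P_V)Y}.
\]
The matrices $\mathbf m$ and $M_k$, and the map constructed in Step 2, are unchanged when $Y$ is replaced by $Y+V\chi$. They therefore depend only on $\Xi$ and the reduced data.

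Fix $K$, and let $\mathbf x(\Xi)=(\Xi'\Xi,M_0,\dots,M_K)$. Let $\mathbf x_n=(I,\cG,0,\dots,0)$, with $\cG$ computed at $(\theta,b_n)$. Choose $\dot\vartheta$ to give the velocity $\dot\cG^*$ of Lemma \ref{direction}. Let $\vartheta_t=\vartheta_0+t\dot\vartheta/\sqrt N$, where $\vartheta_0$ corresponds to $\theta$. The treatment effect under $\vartheta_t$ is $t\cV/\sqrt N$.

Apply Lemma \ref{clt} conditionally on the parameters. Under the prior indexed by $\vartheta_t$,
\begin{equation}\label{priorclt}
\sqrt N(\mathbf x-\mathbf x_n)\rightsquigarrow(\cN_\Xi,\ \cN_0+\cN_Q+t\dot\cG^*,\ \cN_1,\dots,\cN_K).
\end{equation}
The terms on the right are independent. The centered Gaussian $\cN_\Xi$ is non-degenerate. The centered Gaussian $\cN_Q$ comes from the fluctuation of $\Upsilon$. That fluctuation leaves $(\beta,c)$ fixed, so $\cN_Qy_2=0$.

\paragraph{Step 2: Moving the latent direction.}
Fix any real $(r+2)\times r$ matrix polynomial $\rho(s)=\sum_k\rho_ks^k$. Put
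\[
\Psi=\frac{1-b}a\sum_k\tau^{-2k}\tilde p_k(T_0^{-1}S)T_0^{-1}\Phi\,\cG^{-1}\rho_k,\qquad \dot U=(I-UU')G\Psi .
\]
Move $U$ in the direction $\dot U$ with the data held fixed. Then
\[
\dot L=(T_0-S)\Psi,\qquad \dot T_0=-\dot LL'-L\dot L' .
\]
Writing $\zeta(s)=\Phi'\{T_0-z(s)S\}^{-1}\dot L$, we obtain
\[
\dot M=\zeta\,\mathsf E'\Big(M+\frac{1-b}gI\Big)+\Big(M+\frac{1-b}gI\Big)\mathsf E\,\zeta' .
\]
Lemma \ref{clt} implies that $\Phi'T_0^{-1/2}p(\mathsf J)T_0^{-1/2}\Phi\to(1-b)^{-1}\cG\int p\,d\mu$ in probability for every polynomial $p$, since the $p_k$ form a basis. Hence (\ref{ptilde}) gives $\zeta(s)\to(1-s)\rho(s)$. Also $\{M+(1-b)g^{-1}I\}\mathsf E\to\Delta(s)/(1-s)$. Therefore, in probability,
\begin{equation}\label{shift}
\dot M\to\rho\Delta'+\Delta\rho' .
\end{equation}

We now replace $\dot U$ by an affine function of $\Xi$. By the Woodbury identity, $\Psi$ is a finite sum of the matrices $(T^{-1}S)^jT^{-1}\Phi$, multiplied on the right by fixed-size random matrices that converge in probability. The matrix $U'G\Psi=L'\Psi$ converges as well. Replacing all these matrices by their limits, and $U$ by $\Xi$, gives
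\[
\nu(\Xi)=\sum_jG(T^{-1}S)^jT^{-1}\Phi_\Xi\,\mathsf C_j-\Xi\,\mathsf C,
\]
with finitely many constant matrices $\mathsf C_j$ and $\mathsf C$. We have $\|GT^{-1/2}\|\le1$ and $\|T^{-1/2}ST^{-1/2}\|\le1$. Hence $\|\nu(\Xi)-\dot U\|_F=o_p(1)$, and the linear part $\mathcal K$ of $\nu$ has operator norm bounded by a constant. In particular $\Xi'\nu(\Xi)=o_p(1)$.

For fixed $t$ and large $N$, the map $\mathcal T_t(\Xi)=\Xi+t\nu(\Xi)/\sqrt N$ is invertible. Draw $\Xi$ and the reduced data under $\vartheta_t$, and let $P_{n,t}$ be the law of the pair
\[
(\mathcal T_t(\Xi),\ \text{reduced data}).
\]
The marginal law of the reduced data has not been changed.

Let $A=\dot\cG^*+\rho\Delta'+\Delta\rho'$, and take $K$ at least as large as its degree. By (\ref{priorclt}) and (\ref{shift}), the vector $\xi_n=\sqrt N(\mathbf x-\mathbf x_n)$ satisfies
\begin{equation}\label{xilimit}
\xi_n\rightsquigarrow N(t\mathbf a,\Sigma)\quad\text{under }P_{n,t},\qquad \mathbf a=(0,A_0,\dots,A_K).
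\end{equation}
Here $\Sigma$ is the non-singular covariance matrix of the limit in (\ref{priorclt}).

\paragraph{Step 3: Local asymptotic normality.}
The density of $P_{n,t}$ is (\ref{density}) evaluated at $(\vartheta_t,\mathcal T_t^{-1}\Xi)$, divided by the Jacobian of $\mathcal T_t$. Put $\delta=t/\sqrt N$. The logarithm of the Jacobian is
\[
\delta\tr\mathcal K-\tfrac12\delta^2\tr\mathcal K^2+O(N^{-1/2}).
\]
Since $G'G=T-S$, both traces are fixed linear combinations of $d_Z$ and of traces of powers of $T^{-1}S$. The eigenvalues of $T^{-1}S$ and of $\mathsf J$ lie in $[0,1]$ and interlace with a shift of at most $r$. By (R1), both traces are therefore non-random up to $O_p(1)$. So the logarithm of the Jacobian is a constant plus $o_p(1)$.

Next, $\mathcal T_t^{-1}\Xi=\Xi-\delta\nu(\Xi)+\delta^2\mathcal K\nu(\Xi)+O_p(\delta^3)$ in Frobenius norm. Hence
\[
\mathbf m(\mathcal T_t^{-1}\Xi)=\mathbf m(\Xi)+\delta\mathbf m_1+\delta^2\mathbf m_2+O_p(\delta^3).
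\]
The entries of $\mathbf m$, $\mathbf m_1$ and $\mathbf m_2$ are fixed linear combinations of the entries of $\Xi'\Xi$ and of finitely many matrices $\Phi_\Xi'(T^{-1}S)^jT^{-1}\Phi_\Xi$. By the Woodbury identity they are smooth functions of $(\mathbf x,a_n,b_n)$, once $K$ is a large enough fixed number.

The change in the exponent of (\ref{density}) is thus
\[
t\sqrt N\,\mathsf h_1(\mathbf x)+t^2\mathsf h_2(\mathbf x)+o_p(1),
\]
where $\mathsf h_1$ and $\mathsf h_2$ are smooth, also in $(a_n,b_n)$. Expanding around $\mathbf x_n$ yields
\begin{equation}\label{lan}
\log\frac{dP_{n,t}}{dP_{n,0}}=t\gamma'\xi_n+\kappa_{n,t}+o_p(1),
\end{equation}
for a fixed vector $\gamma$ and constants $\kappa_{n,t}$. The remainder is controlled whenever $\xi_n$ and the centered traces are bounded. So it is $o_p(1)$ under both $P_{n,0}$ and $P_{n,t}$.

We identify $\gamma$ and $\kappa_{n,t}$ from (\ref{xilimit}). Take a continuous, compactly supported $\mathsf f\ge0$. Restrict attention to an event on which the remainder in (\ref{lan}) tends uniformly to zero, and whose probability tends to one under both laws. This gives
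\[
\int\mathsf f\,dN(t\mathbf a,\Sigma)+o(1)=\mathrm e^{\kappa_{n,t}}\Big\{\int\mathsf f(\xi)\mathrm e^{t\gamma'\xi}\,dN(0,\Sigma)(\xi)+o(1)\Big\}.
\]
Hence $\kappa_{n,t}$ converges, and $N(t\mathbf a,\Sigma)$ is the exponential tilt of $N(0,\Sigma)$ by $t\gamma$. It follows that $\gamma=\Sigma^{-1}\mathbf a$ and $\kappa_{n,t}\to-t^2\mathcal I(A)/2$, where
\[
\mathcal I(A)=\mathbf a'\Sigma^{-1}\mathbf a .
\]
So $(P_{n,t})$ is locally asymptotically normal with information $\mathcal I(A)$.

\paragraph{Step 4: Conclusion.}
The quadratic form $\mathcal I$ has the same terms as $\|\cdot\|^2$ for $k\ge1$. Its term for $k=0$ uses the inverse covariance of $\cN_0+\cN_Q$. It therefore extends continuously to $\mathcal H$. By Lemma \ref{direction}.iv and $\cN_Qy_2=0$, the covariance operator of $\cN_0+\cN_Q$ maps $B_0$ to $A_0^*$. Hence
\[
\mathcal I(A^*)=\sum_k\tr(B_kA_k^*)=\cV .
\]

Now let the polynomial in Step 2 be a Taylor polynomial of the function $\rho$ in Lemma \ref{direction}.iii. As its degree grows, $A\to A^*$ in $\mathcal H$, and so $\mathcal I(A)\to\cV$.

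Any randomized estimator $\bar\beta$ based on the reduced data is a statistic in the experiment $(P_{n,t})$. There the effect is $t\cV/\sqrt N$. By (R3), for any $\epsilon_0>0$ there is a finite set of values of $t$ over which the maximal risk is asymptotically at least
\[
\int\ell\,dN\big(0,\cV^2/\mathcal I(A)\big)-\epsilon_0 .
\]
For each of these $t$, the risk is an average of risks under the prior of Step 1. Under that prior $\sqrt N(\theta_n-\theta)$ is tight. So for large $R$ the prior mass outside $\mathcal P_n(R)$ is asymptotically as small as we wish, and $\ell$ is bounded. Let $R\to\infty$, then $\epsilon_0\to0$, and finally let the degree of the Taylor polynomial tend to infinity. This gives the lower bound $\int\ell\,dN(0,\cV)$. \qed

\end{document}
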